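\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=20mm]{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Bin}{Bin}

\title{The stop-loss expansion of the binomial:\\
exact remainder, sharp error bounds,\\ and the approach to the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Bin(N,p)$ and $0<r<p<1$. Elezovi\'c expanded the normalised stop-loss
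sum that determines $\E|X-Nr|$ in powers of $N^{-1}$, to each fixed order and on
compact sets of parameters, with an unspecified constant in the remainder. We find
the remainder exactly: the expansion is the moment series of an explicit positive
discrete measure. For all $N$, $K$ and $r<p$, the error after $K$ terms has the sign
of the first omitted term and is smaller than it. The relative error is at most
$(2K+1)!!\,\lambda^K$, where $\lambda=p(1-r)/(N(p-r)^2)$, and the constant is best
possible. For fixed $p$ and $r$ we obtain the asymptotics of the late coefficients
and of the least error. An explicit reweighting of the divergent series converges
for every $N$. Finally, if $V=Nr(1-r)\ge1$, adding an error-function term when $r$
is near $p$ gives relative error at most $K!\,(C/V)^K$ throughout $0<r<p<1$, with
$C$ an absolute constant.
\end{abstract}

% =====================================================================
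\section{Introduction}
\label{sec:intro}

Let $X\sim\Bin(N,p)$, $q=1-p$, and take a centre $Nr$ with $0<r<p<1$. Centres above
the mean reduce to this case on replacing $X$ by $N-X$. Write $m=\lfloor Nr\rfloor$,
$\theta=Nr-m$ and $b(m)=\Pr\{X=m\}$. Then
\begin{equation}\label{eq:abs}
 \E|X-Nr|=N(p-r)+2\,b(m)\,T_N,\qquad T_N:=\frac{\E[(Nr-X)^+]}{b(m)} .
\end{equation}
Elezovi\'c \cite[Theorem~3.2]{source} constructed coefficients $S_k=S_k(\theta)$
from Bernoulli and Eulerian polynomials and proved that
\begin{equation}\label{eq:Delta}
 \Delta_K:=T_N-\sum_{k=0}^{K-1}\frac{S_k}{N^k}=O(N^{-K})
\end{equation}
for each fixed $K$, uniformly on compact subsets of $\{0<r<p<1\}$. This leaves three
questions.

\begin{itemize}
\item \textbf{A given $N$.} How large is $\Delta_K$, and what is its sign?
\item \textbf{A growing $K$.} Where should the series be stopped, and can $T_N$ be
recovered from it?
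\item \textbf{The boundary.} What replaces \eqref{eq:Delta} when $r$ approaches
$p$, $0$ or $1$?
\end{itemize}

\paragraph{What is known}
The finite theory goes back to De~Moivre and Todhunter; see \cite{dz}. For tail
probabilities, large-deviation expansions were given by Bahadur and Rao \cite{br},
Fu and Wong \cite{fw} and Timashev \cite{timashev}. Zhu, Li and Hayashi \cite{zlh}
bound $\Pr\{X\le m\}/b(m)$ within a factor $2$ for all $m\le Np$. Their inequalities
(18), (58) and (59) show that, at an integer centre, the first two partial sums of
the expansion of this ratio enclose it. Series that envelop to all orders are known
for the logarithm of the normalised mean absolute deviation at an integer mean
\cite{mad,classical}.

The closest analogue of our results concerns the incomplete gamma function
$\Gamma(a,z)$ with $z/a>1$ fixed. Nemes \cite{nemes} wrote its remainder as a
Stieltjes integral. He deduced the bound by the first omitted term, the late
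coefficients, and a rigorous form of Dingle's re-expansion of the remainder
\cite{dingle}. We follow that programme for the binomial, where there are a second
parameter and a lattice defect, and where the measure is discrete.

Our tools also have precedents. Raab \cite{raab} gave a partial fraction series for
the binomial distribution function at an integer mean, as quoted in
\cite[Theorem~2]{sp}; formula \eqref{eq:U-series} below is its off-centre
counterpart. The differential operator in the proof of Theorem~\ref{thm:main} is a
binomial version of the one that Buckholtz \cite{buckholtz} and Carlitz
\cite{carlitz} used for the exponential series. Across the mean one has Temme's
error-function expansion of the incomplete beta function \cite{temme75}, stated in
\cite[\S7]{gst} for $r$ bounded away from $0$ and $1$, and his expansion in
incomplete gamma functions \cite{temme87}, which allows unbalanced parameters.

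\paragraph{What is proved here}
We answer the three questions.

\begin{itemize}
\item \textbf{The exact remainder} (Theorem~\ref{thm:main}, the main result). The
numbers $(-1)^kS_k$ are the moments of an explicit positive measure, and $\Delta_K$
is an integral against it. For all $N$, $K$ and $0<r<p<1$, with
$\lambda=p(1-r)/(N(p-r)^2)$,
\[
 \frac1{1+(2K+3)\lambda}\le\frac{\Delta_K}{S_KN^{-K}}<1,
 \qquad |\Delta_K|\le(2K+1)!!\,\lambda^K\,T_N .
\]
The constant $(2K+1)!!$ cannot be lowered. The bound by the first omitted term holds
more generally for every nonnegative weight of polynomial growth
(Theorem~\ref{thm:envelop}).
\item \textbf{The divergence} (Theorems~\ref{thm:late} and~\ref{thm:sum}). For fixed
$p$ and $r$, $|S_k|$ grows like $\Gamma(k+\frac32)D^{-k}$, where $D$ is the
large-deviation rate. This corrects the heuristic estimate in
\cite[Remark~3.6]{source}. The least error occurs at $K=ND+O(1)$ and has exact order
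$Ne^{-ND}$. A linear reweighting of the series converges to $T_N$ for every $N$.
\item \textbf{Uniformity} (Theorem~\ref{thm:uniform}). Let $V=Nr(1-r)\ge1$. With an
explicit term added near the mean, the relative error is at most $K!\,(C/V)^K$. The
approximation is of the Dingle--Temme type; the new point is that $C$ is independent
of $K$, $N$, $p$ and $r$. We do not compute its value.
\end{itemize}

Throughout, $0<r<p<1$, $\bar r=1-r$, $\delta=p-r$, and
\begin{gather*}
 \rho=\frac{rq}{\bar rp},\qquad u=\frac{\rho}{1-\rho},\qquad
 D=r\log\frac rp+\bar r\log\frac{\bar r}q,\\
 s_n=\frac{n+\theta}{\bar r}\quad(n\ge0),\qquad
 \lambda=\frac{p\bar r}{N\delta^2}.
\end{gather*}
From $1-\rho=\delta/(\bar rp)$ we get
\begin{equation}\label{eq:u}
 1+u=\frac{\bar rp}{\delta},\qquad r+u=\frac{r\bar r}{\delta},\qquad
 N\lambda=\frac{1+u}{\delta}=\frac{(1+u)(r+u)}{r\bar r}.
\end{equation}

% =====================================================================
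\section{The classical identities}
\label{sec:finite}

Put $\alpha_i=(\theta+i-1)/r$. For $j\ge0$ the ratio $R_j=b(m-j)/b(m)$ is
\begin{equation}\label{eq:R}
 R_j=\prod_{i=1}^j\frac{(m-i+1)q}{(N-m+i)p}=\rho^{\,j}F_j(1/N),\qquad
 F_j(z):=\prod_{i=1}^j\frac{1-\alpha_iz}{1+s_iz}.
\end{equation}
It is positive for $j\le m$ and zero for $j>m$. Thus
\begin{equation}\label{eq:TU}
 T_N=\sum_{j\ge0}(\theta+j)R_j,\qquad\text{and we put}\qquad U_N:=\sum_{j\ge0}R_j .
\end{equation}
Let $Q_k(j)$ be the Taylor coefficient of $z^k$ in $F_j(z)$. It is a polynomial in
$j$, because the coefficients of $\log F_j$ are power sums. These are the
polynomials that \cite{source} computes by a Bell recursion, and the coefficients in
\eqref{eq:Delta} are, by definition,
\[
 S_k=\sum_{j\ge0}(\theta+j)\,Q_k(j)\,\rho^{\,j}.
\]

We take \eqref{eq:R} and \eqref{eq:TU} as definitions for every \emph{real} $N>0$,
still with $m=\lfloor Nr\rfloor$. This allows $N$ to tend to infinity with $\theta$
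fixed, through the values $(m+\theta)/r$. Only statements that mention $X$ or $b(m)$
need $N$ to be an integer.

The function
\begin{equation}\label{eq:tau}
 \tau(x)=\log(r+\bar rx)-\bar r\log x,\qquad
 \tau'(x)=-\frac{r\bar r(1-x)}{x(r+\bar rx)},
\end{equation}
decreases from $\infty$ to $0$ on $(0,1)$, and $\tau(\rho)=D$. With $x=x(\tau)$ its
inverse, define
\[
 f(\tau):=\frac{x^\theta}{1-x}\qquad(\tau>0).
\]

\begin{lemma}[Todhunter's identity and the beta integral]\label{lem:finite}
For every $N>0$,
\begin{align}
 T_N&=(N-m)p-N\delta\,U_N,\label{eq:tod}\\
 U_N&=(N+s_0)\,\rho^{-\theta}\int_D^\infty e^{-N(\tau-D)}f(\tau)\,d\tau .
 \label{eq:laplace}
\end{align}
\end{lemma}

\begin{proof}
Summing $(N-m+j+1)pR_{j+1}=(m-j)qR_j$ over $j\ge0$ gives
$\sum_j(Np-m+j)R_j=(N-m)p$. Since $Np-m=N\delta+\theta$, this is \eqref{eq:tod}.

By the binomial theorem and Euler's beta integral, followed by $y=q(1-t)$,
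\begin{align*}
 \frac{U_N}{N-m}&=\int_0^1(1-t)^{N-m-1}\Bigl(1+\frac{qt}p\Bigr)^m dt\\
 &=\int_0^q\Bigl(\frac yq\Bigr)^{N\bar r+\theta}
 \Bigl(\frac{1-y}p\Bigr)^{Nr-\theta}\frac{dy}y .
\end{align*}
Substitute $y=\bar rx/(r+\bar rx)$, so that $y=q$ corresponds to $x=\rho$. The
product of the two powers becomes $e^{-N(\tau-D)}(x/\rho)^\theta$, and
$dy/y=-d\tau/(\bar r(1-x))$. Finally $N-m=\bar r(N+s_0)$.
\end{proof}

For $n\ge0$ put
\begin{equation}\label{eq:ac}
 a_n:=\binom{s_n-1}{n}r^{s_n-n}\,\bar r^{\,n},\qquad
 c_n:=\binom{s_n-1}{n}p^{s_n-n}q^n=\rho^{-\theta}a_ne^{-s_nD}.
\end{equation}
The last equality follows from $n=\bar rs_n-\theta$ and $s_n-n=rs_n+\theta$. All
these numbers are positive, since $s_n>n$ for $n\ge1$.

\begin{lemma}[The generalised binomial series]\label{lem:lagrange}
For $\tau>0$,
\begin{equation}\label{eq:dirichlet}
 f(\tau)=\sum_{n\ge0}a_ne^{-s_n\tau}.
\end{equation}
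In particular $\sum_{n\ge0}c_n=1+u$.
\end{lemma}

\begin{proof}
With $z=e^{-\tau/\bar r}$ and $\phi(x)=(r+\bar rx)^{1/\bar r}$, equation
\eqref{eq:tau} reads $x=z\phi(x)$. Lagrange's formula
\cite[Part~III, Problem~207]{ps} states that, for $H$ analytic at $0$ and $z$ small,
\[
 \frac{H(x)}{1-x\phi'(x)/\phi(x)}=\sum_{n\ge0}z^n\,[v^n]\,H(v)\phi(v)^n .
\]
Here the denominator is $r(1-x)/(r+\bar rx)$. For $H(v)=r(r+\bar rv)^{s_0-1}$ the
left side is $\phi(x)^\theta/(1-x)=z^{-\theta}f(\tau)$, and the $n$-th coefficient
is $a_n$. This proves \eqref{eq:dirichlet} for large $\tau$. By Stirling's formula
$a_n=O(n^{-1/2})$, so both sides are real analytic on $(0,\infty)$ and agree there.
The last assertion is the case $\tau=D$.
\end{proof}

% =====================================================================
\section{The centre in the tail: the remainder in closed form}
\label{sec:main}

\subsection{Enveloping, for every nonnegative weight}

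The sign of the remainder is already determined mass by mass.

\begin{theorem}[Enveloping]\label{thm:envelop}
Let $h_j\ge0$ grow at most polynomially in $j$, and put
$S_k[h]=\sum_{j\ge0}h_jQ_k(j)\rho^{\,j}$. For all $N>0$ and $K\ge0$,
\[
 0\le(-1)^K\Bigl(\sum_{j\ge0}h_jR_j-\sum_{k<K}\frac{S_k[h]}{N^k}\Bigr)
 \le(-1)^K\frac{S_K[h]}{N^K}.
\]
\end{theorem}

The weight $h_j=1$ gives the tail probability, and $h_j=(\theta+j)^\alpha$ gives the
partial moment $\E[((Nr-X)^+)^\alpha]$ of any real order $\alpha>0$, each divided by
$b(m)$.

\begin{proof}
Put $z=1/N$ and $e_K(j)=F_j(z)-\sum_{k<K}Q_k(j)z^k$. We claim that
$(-1)^Ke_K(j)\ge0$ for all $K$ and $j$. For $K=0$ this says that $R_j\ge0$. For
$K\ge1$ we use induction on $j$, starting from $e_K(0)=0$.

The last factor of $F_j$ has Taylor coefficients $t_0=1$ and
$t_k=(-1)^k(\alpha_j+s_j)s_j^{k-1}$ for $k\ge1$. Its remainder after $K\ge1$ terms
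is $t_Kz^K/(1+s_jz)$. Multiplying by $F_{j-1}(z)$ gives
\[
 e_K(j)=\sum_{k<K}t_kz^k\,e_{K-k}(j-1)+\frac{t_Kz^K}{1+s_jz}\,e_0(j-1).
\]
Each term on the right, multiplied by $(-1)^K$, is nonnegative. This proves the
claim. Since $e_K(j)-e_{K+1}(j)=Q_K(j)z^K$, it follows that
$0\le(-1)^Ke_K(j)\le(-1)^KQ_K(j)z^K$. Multiply by $h_j\rho^{\,j}$ and sum over $j$.
\end{proof}

\subsection{The exact remainder}

Let $\mu$ be the positive measure on $[0,\infty)$ with mass $\theta p$ at $0$ and
mass
\[
 \mu_n:=\frac{\delta}{\bar r}\,n\,c_n
 =\frac{p-r}{1-r}\;n\binom{s_n-1}{n}p^{s_n-n}q^n
\]
at $s_n$, for $n\ge1$. It depends on $N$ only through $\theta$, and by \eqref{eq:ac}
all its moments are finite.

\begin{theorem}[The remainder in closed form]\label{thm:main}
Let $0<r<p<1$, $N>0$ and $k,K\ge0$.

\emph{(i)} The sum, its coefficients and its remainders are
\begin{gather}
 T_N=\theta p+\sum_{n\ge1}\mu_n\,\frac{N}{N+s_n},\label{eq:T-series}\\
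 S_k=(-1)^k\int s^k\,d\mu(s),\qquad
 \Delta_K=\frac{(-1)^K}{N^K}\int s^K\frac{N}{N+s}\,d\mu(s).\label{eq:moments}
\end{gather}

\emph{(ii)} One has $|S_{k+1}|\le(2k+3)N\lambda\,|S_k|$, and
\begin{equation}\label{eq:two-sided}
 \frac1{1+(2K+3)\lambda}\le\frac{\Delta_K}{S_KN^{-K}}<1 .
\end{equation}

\emph{(iii)} The relative error satisfies
\begin{equation}\label{eq:relative}
 0<(-1)^K\frac{\Delta_K}{T_N}\le(2K+1)!!\,\lambda^K .
\end{equation}
For no $K$ can $(2K+1)!!$ be replaced by a smaller constant, even if only
$r=\frac12$ and even integers $N$ are allowed.
\end{theorem}

\begin{proof}
\emph{Step 1: partial fractions.} Insert \eqref{eq:dirichlet} in \eqref{eq:laplace}
and integrate the positive series term by term:
\begin{equation}\label{eq:U-series}
 U_N=\sum_{n\ge0}c_n\,\frac{N+s_0}{N+s_n}.
\end{equation}
By Lemma~\ref{lem:lagrange} and \eqref{eq:u}, $\delta\sum c_n=\bar rp$, so
$(N-m)p=\delta(N+s_0)\sum c_n$. Now \eqref{eq:tod} gives
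\[
 T_N=\delta\sum_{n\ge0}c_n\frac{s_n(N+s_0)}{N+s_n}
 =\delta\sum_{n\ge0}c_n\Bigl[s_0+(s_n-s_0)\frac N{N+s_n}\Bigr],
\]
which is \eqref{eq:T-series}. Thus $T_N=\int N(N+s)^{-1}d\mu$.

\emph{Step 2: the coefficients.} Integrate the identity
\[
 \frac N{N+s}=\sum_{k<K}\Bigl(-\frac sN\Bigr)^k
 +\Bigl(-\frac sN\Bigr)^K\frac N{N+s}
\]
against $\mu$. As $N\to\infty$ with $\theta$ fixed, this is an asymptotic expansion
of $T_N$ with coefficients $(-1)^k\int s^kd\mu$. Theorem~\ref{thm:envelop} gives one
with coefficients $S_k$. Such expansions are unique, and \eqref{eq:moments} follows.

\emph{Step 3: the ratio of successive coefficients.} Define
\begin{equation}\label{eq:g}
 g(\tau):=-f'(\tau)-s_0f(\tau)=\frac1{\bar r}\sum_{n\ge1}na_ne^{-s_n\tau},
\end{equation}
so that
\begin{equation}\label{eq:Sg}
 S_0=\theta p+\delta\rho^{-\theta}g(D),\qquad
 S_k=\delta\rho^{-\theta}g^{(k)}(D)\quad(k\ge1).
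\end{equation}
In the variable $v=x/(1-x)$ we have $f=x^\theta(1+v)$ and, by \eqref{eq:tau},
\[
 -\frac d{d\tau}=\frac{r+v}{r\bar r}\;x\frac d{dx},\qquad
 x\frac{dv}{dx}=v(1+v).
\]
For a polynomial $P$ it follows that
\begin{gather*}
 -\frac d{d\tau}\bigl[f\,P(v)\bigr]=f\,\frac{(\mathcal DP)(v)}{r\bar r},\\
 \mathcal DP:=(r+v)\bigl[(\theta+v)P+v(1+v)P'\bigr].
\end{gather*}
The case $P=1$ gives $g=fW_0(v)/(r\bar r)$ with $W_0=v(v+r+\theta)$. Put
$W_k=\mathcal D^kW_0$. At $\tau=D$ we have $v=u$, so \eqref{eq:Sg} and \eqref{eq:u}
give
\begin{equation}\label{eq:SW}
 (-1)^kS_k=\frac{(1+u)\,W_k(u)}{(r+u)(r\bar r)^k}\qquad(k\ge1).
\end{equation}
For $k=0$ the right side is $S_0-\theta p$, and $S_0=(1+u)(\theta+u)$.

By induction $W_k$ has nonnegative coefficients, degree $2k+2$ and leading
coefficient $(2k+1)!!$. Hence $uW_k'(u)\le(2k+2)W_k(u)$. As $\theta+u\le1+u$, we
obtain
\[
 W_{k+1}(u)\le(2k+3)(r+u)(1+u)\,W_k(u).
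\]
By \eqref{eq:u} this is the first assertion of (ii); for $k=0$ use also
$\theta p\ge0$. Iterating,
\begin{equation}\label{eq:Sbound}
 |S_k|\,N^{-k}\le(2k+1)!!\,\lambda^kS_0 .
\end{equation}

\emph{Step 4: the bounds.} Let $\nu_K$ be the probability measure
$s^Kd\mu/|S_K|$. Its mean is $|S_{K+1}/S_K|\le(2K+3)N\lambda$, and
\begin{equation}\label{eq:factor}
 \frac{\Delta_K}{S_KN^{-K}}=\int\frac N{N+s}\,d\nu_K(s).
\end{equation}
This is less than $1$, and Jensen's inequality gives the lower bound in
\eqref{eq:two-sided}.

Since $N/(N+s)$ decreases in $s$, Chebyshev's integral inequality gives, for every
nondecreasing $\mu$-integrable $\varphi$,
\begin{equation}\label{eq:cheb}
 \int\varphi(s)\frac N{N+s}\,d\mu\le\frac{T_N}{S_0}\int\varphi\,d\mu .
\end{equation}
Taking $\varphi=(s/N)^K$ and using \eqref{eq:Sbound} proves \eqref{eq:relative}.

\emph{Step 5: sharpness.} For $K=0$ there is equality. For $K\ge1$ take
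$r=\frac12$ and let $N\to\infty$ through even integers, so that $\theta=0$. By
\eqref{eq:two-sided} and \eqref{eq:SW},
\[
 \frac{|\Delta_K|}{\lambda^KT_N}\longrightarrow
 \frac{W_K(u)}{u\,(r+u)^{K+1}(1+u)^K}.
\]
As $p\downarrow\frac12$ we have $u\to\infty$, and the right side tends to
$(2K+1)!!$.
\end{proof}

\begin{corollary}[The tail probability]\label{cor:tail}
For all $N\ge1$, $K\ge1$ and $0<r<p<1$, the ratio $U_N=\Pr\{X\le m\}/b(m)$ satisfies
\[
 0<(-1)^K\Bigl(U_N-\sum_{k<K}\frac{S_k[1]}{N^k}\Bigr)\le(2K-1)!!\,\lambda^K\,U_N .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:U-series}, $U_N=\int N(N+s)^{-1}d\mu'$, where $\mu'$ has mass
$\mu_n/(\delta s_n)$ at $s_n$ for $n\ge1$, and mass
$c_0+\sum_{n\ge1}c_ns_0/s_n$ at $0$. Its total mass is $1+u$. Its $K$-th moment is
at most $|S_{K-1}|/\delta$. By \eqref{eq:Sbound} and
$S_0/\delta\le(1+u)N\lambda$, this is at most $(2K-1)!!\,(N\lambda)^K(1+u)$. Now
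repeat Step~2 and \eqref{eq:cheb} with $\mu'$ in place of $\mu$.
\end{proof}

\subsection{The late coefficients, and the least error}

With $B_k$ the Bernoulli polynomials, define $\gamma_0=1,\gamma_1,\dots$ by the
formal identity
\[
 \sum_{l\ge0}\gamma_lz^l=\exp\sum_{k\ge1}\frac{(-1)^{k+1}z^k}{k(k+1)}
 \Bigl[B_{k+1}(0)-\frac{B_{k+1}(-\theta)}{\bar r^{\,k}}
 -\frac{B_{k+1}(\theta)}{r^k}\Bigr].
\]
Put $\omega=\sqrt{r\bar r/(2\pi)}$ and $\kappa=\delta\rho^{-\theta}\omega$.

\begin{lemma}[The derivatives of $g$]\label{lem:g}
Fix $r$ and $L\ge1$. Uniformly in $\theta$,
\[
 (-1)^kg^{(k)}(\tau)=\omega\sum_{l<L}\gamma_l
 \frac{\Gamma(k+\frac32-l)}{\tau^{k+3/2-l}}
 +O\Bigl(\frac{\Gamma(k+\frac32-L)}{\tau^{k+3/2-L}}\Bigr)
\]
in each of two limits: \emph{(a)} $\tau>0$ is fixed and $k\to\infty$;
\emph{(b)} $k=L$ and $\tau\downarrow0$.
\end{lemma}

\begin{proof}
The shifted Stirling series \cite[Eq.~5.11.8]{dlmf} gives, with $s=s_n$ and
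uniformly in $n\ge1$ and $\theta$,
\[
 na_n=\frac{\Gamma(s)\,\bar r^{\,\bar rs-\theta}\,r^{rs+\theta}}
 {\Gamma(\bar rs-\theta)\,\Gamma(rs+\theta)}
 =\omega\sum_{l<L}\gamma_ls^{1/2-l}+O(s^{1/2-L}).
\]
Write $Z(\beta)=\bar r^{-1}\sum_{n\ge1}s_n^\beta e^{-s_n\tau}$. By \eqref{eq:g},
\[
 (-1)^kg^{(k)}(\tau)=\omega\sum_{l<L}\gamma_lZ(k+\tfrac12-l)
 +O\bigl(Z(k+\tfrac12-L)\bigr).
\]
For $\beta>0$, Poisson summation gives
\[
 Z(\beta)=\Gamma(\beta+1)\sum_{j\in\mathbb Z}
 \frac{e^{2\pi ij\theta}}{(\tau+2\pi ij\bar r)^{\beta+1}}
 -\frac{s_0^\beta e^{-s_0\tau}}{\bar r}.
\]
The term $j=0$ is $\Gamma(\beta+1)\tau^{-\beta-1}$. In case (a) the rest is smaller
by a factor $O(e^{-c\beta})$ for some $c>0$. In case (b) the rest is $O(1)$. In both
cases it is absorbed by the stated error.
\end{proof}

\begin{theorem}[Late coefficients and optimal truncation]\label{thm:late}
Fix $0<r<p<1$. The following hold uniformly in $\theta$.

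\emph{(i)} For each fixed $L\ge1$, as $k\to\infty$,
\begin{equation}\label{eq:late}
 S_k=(-1)^k\kappa\sum_{l<L}\gamma_l\frac{\Gamma(k+\frac32-l)}{D^{k+3/2-l}}
 +O\Bigl(\frac{\Gamma(k+\frac32-L)}{D^{k}}\Bigr).
\end{equation}

\emph{(ii)} As $N\to\infty$, every $K$ that minimises $|\Delta_K|$ satisfies
$K=ND+O(1)$. Whenever $K-ND$ stays bounded,
\begin{equation}\label{eq:least}
 \Delta_K=\frac{(-1)^K}2\,\delta\rho^{-\theta}\sqrt{\frac{r\bar r}D}\;
 Ne^{-ND}\bigl(1+O(N^{-1})\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Part (i) is \eqref{eq:Sg} combined with Lemma~\ref{lem:g}(a).

For (ii), let $ND/2\le K\le2ND$. By (i) with $L=1$, the measure $\nu_K$ has mean
$\bar s=|S_{K+1}/S_K|=K/D+O(1)$ and variance $|S_{K+2}/S_K|-\bar s^2=O(N)$.
Integrate
\[
 \frac N{N+s}=\frac N{N+\bar s}-\frac{N(s-\bar s)}{(N+\bar s)^2}
 +\frac{N(s-\bar s)^2}{(N+\bar s)^2(N+s)}
\]
against $\nu_K$. By \eqref{eq:factor} we obtain, uniformly in this range,
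\begin{equation}\label{eq:conv-factor}
 \Delta_K=\frac{S_K}{N^K}\cdot\frac{ND}{ND+K}\bigl(1+O(N^{-1})\bigr).
\end{equation}
Hence $|\Delta_{K+1}/\Delta_K|=(K+O(1))/(ND)$ there. By \eqref{eq:moments} and the
Cauchy--Schwarz inequality, this ratio is nondecreasing over all $K\ge0$. The
minimum therefore lies at $K=ND+O(1)$. For such $K$, Stirling's formula gives
\[
 \Gamma(K+\tfrac32)(ND)^{-K}=\sqrt{2\pi}\,ND\,e^{-ND}\bigl(1+O(N^{-1})\bigr),
\]
and \eqref{eq:late} and \eqref{eq:conv-factor} yield \eqref{eq:least}.
\end{proof}

Since $b(m)\sim\rho^\theta e^{-ND}(2\pi Nr\bar r)^{-1/2}$, the least error that
truncation produces in \eqref{eq:abs} is asymptotic in modulus to
$\delta\sqrt{N/(2\pi D)}\,e^{-2ND}$. The lattice defect has cancelled, and the rate
is twice that of the tail itself.

\begin{remark}[The rate of divergence]
Let $t=\log(1/\rho)$. The heuristic in \cite[Remark~3.6]{source} keeps only the
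highest power of $j$ in $Q_k(j)$. It predicts that $|S_k|$ grows like
$\Gamma(k+\frac32)(r\bar rt^2/2)^{-k}$. By \eqref{eq:late}, the quantity
$r\bar rt^2/2$ must be replaced by $D=\log(re^{\bar rt}+\bar re^{-rt})$, of which it
is only the first Taylor term. At $r=\frac12$, for example,
$D=\log\cosh(t/2)<t^2/8$, so the prediction is too small by a factor exponential
in $k$.
\end{remark}

\subsection{Summing the series}

The accuracy \eqref{eq:least} limits truncation, but the coefficients contain more
information. We use the polynomial device by which Cohen, Rodriguez Villegas and
Zagier \cite{crz} accelerate alternating moment series. Since $\mu$ has unbounded
support, we take the Laguerre polynomials $L_K(-y)=\sum_j\binom Kjy^j/j!$. With
$y=1/(4\lambda)$, define weights $w_{K,k}$ by
\[
 \sum_{k=0}^{2K-1}w_{K,k}\,z^k=\frac1{1-z}
 \Bigl(1-\frac{L_K(-yz)^2}{L_K(-y)^2}\Bigr).
\]

\begin{theorem}[A convergent form]\label{thm:sum}
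For all $N>0$, $K\ge1$ and $0<r<p<1$,
\[
 0\le T_N-\sum_{k=0}^{2K-1}w_{K,k}\frac{S_k}{N^k}
 \le\frac{2^{3/2}}{L_K(-y)^2}\,T_N .
\]
In particular, for fixed $N$, $p$ and $r$, the weighted sums converge to $T_N$
faster than any power of $1/K$.
\end{theorem}

\begin{proof}
Put $z=-s/N$ in the definition of the weights and integrate against $\mu$. The
difference in question equals
\[
 \frac1{L_K(-y)^2}\int L_K(ys/N)^2\,\frac N{N+s}\,d\mu\ \ge0 .
\]
For $t\ge0$ one has $L_K(t)^2\le e^t$ \cite[Eq.~18.14.8]{dlmf}. By \eqref{eq:cheb}
and \eqref{eq:Sbound} the integral is therefore at most
\[
 \frac{T_N}{S_0}\int e^{ys/N}d\mu\le T_N\sum_{k\ge0}\frac{(2k+1)!!}{4^k\,k!}
 =2^{3/2}\,T_N .
\]
The last assertion follows from $L_K(-y)\ge\binom Kjy^j/j!$, valid for each $j$.
\end{proof}

% =====================================================================
\section{The biased walk}
\label{sec:walk}

At $r=\frac12$ the masses of $\mu$ are expressed through the return probabilities
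$d_n=\binom{2n}n(pq)^n$ of the $\pm1$ walk, whose position after $N$ steps is
$2X-N$. The two parities of $N$ give a single formula.

\begin{corollary}[The expected displacement]\label{cor:walk}
Let $\frac12<p<1$, let $N\ge1$ be an integer, and put $\ell=\lceil N/2\rceil$. Then
\[
 \E|2X-N|=N(p-q)+d_\ell\Bigl[\,2\ell-N+N(p-q)\sum_{n\ge1}\frac{n\,d_n}{\ell+n}\Bigr].
\]
The correction to $N(p-q)$ equals $4b(m)T_N$. Replacing $T_N$ by the first $K$ terms
of its expansion gives this correction with relative error at most
$(2K+1)!!\,\bigl(2p/(N(p-q)^2)\bigr)^K$.
\end{corollary}

\begin{proof}
If $N$ is even, then $\theta=0$, $b(m)=d_\ell$ and $\mu_n=\frac12(p-q)nd_n$. If $N$
is odd, then $\theta=\frac12$, $b(m)=d_\ell/(2p)$ and $\mu_n=p(p-q)nd_n$. In both
cases $N+s_n=2(\ell+n)$ and $\lambda=2p/(N(p-q)^2)$. Apply \eqref{eq:abs},
\eqref{eq:T-series} and \eqref{eq:relative}.
\end{proof}

% =====================================================================
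\section{The approach to the mean, and the limits of the results}
\label{sec:uniform}

When $\lambda$ is not small, \eqref{eq:relative} is still true but no longer gives a
small error. We then approximate the remainder itself, as Dingle \cite{dingle} and
Nemes \cite{nemes} do near the least term. The coefficients $\gamma_l$ of
\eqref{eq:late} serve again. For $K\ge1$ put
\[
 \widetilde\Delta_K:=(-1)^K\kappa\,e^{ND}\sum_{l=0}^{K+1}\gamma_l\,N^{3/2-l}\,
 \Gamma\bigl(K+\tfrac32-l\bigr)\,\Gamma\bigl(l-K-\tfrac12,\,ND\bigr).
\]
The incomplete gamma functions have half-integer order, so they reduce to
$\operatorname{erfc}\sqrt{ND}$ and elementary functions.

\begin{theorem}[A uniform remainder]\label{thm:uniform}
There is an absolute constant $C$ such that, for all $0<r<p<1$, all $N$ with
$V:=Nr\bar r\ge1$, and all $K\ge1$,
\begin{align*}
 |\Delta_K|&\le K!\,(C/V)^K\,T_N&&\text{if }\rho\le\tfrac12,\\
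 |\Delta_K-\widetilde\Delta_K|&\le K!\,(C/V)^K\,T_N&&\text{if }\rho\ge\tfrac12 .
\end{align*}
If $V\ge C$, the choice $K=\lfloor V/C\rfloor$ makes the relative error at most
$4\cdot2^{-V/C}$.
\end{theorem}

\begin{proof}
If $\rho\le\frac12$, then $u\le1$, and $\lambda\le4/V$ by \eqref{eq:u}. Since
$(2K+1)!!\le3^KK!$, the first bound follows from \eqref{eq:relative} for any
$C\ge12$. The last assertion follows from $K!/K^K\le2^{1-K}$. It remains to prove
the second bound.

\emph{Step 1: reduction to $g$.} By \eqref{eq:moments} and \eqref{eq:g},
\begin{equation}\label{eq:Delta-g}
 \Delta_K=\delta\rho^{-\theta}N^{1-K}\int_D^\infty e^{-N(\tau-D)}g^{(K)}(\tau)\,d\tau .
\end{equation}
The same expression equals $\widetilde\Delta_K$ when $g$ is replaced by
\[
 g_K(\tau):=\omega\sum_{l=0}^{K+1}\gamma_l\,\Gamma(\tfrac32-l)\,\tau^{l-3/2}.
\]
We shall show that, with an absolute constant $C_1$,
\begin{equation}\label{eq:sup}
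 \sup_{\tau>0}\bigl|g^{(K)}(\tau)-g_K^{(K)}(\tau)\bigr|
 \le C_1^K\,K!\,(r\bar r)^{-K-1}.
\end{equation}

\emph{Step 2: an expansion at $\tau=0$, uniform in $r$.} Put $x=e^{-t}$ and
$w=\tau/(r\bar r)$. As a function of $t$, $w$ vanishes at $0$ together with its
derivative, and its second derivative is $e^{-t}(r+\bar re^{-t})^{-2}$. In the
complex disc $|t|\le\frac12$ we have $|r+\bar re^{-t}|\ge2-e^{1/2}>0$. So $w$ is
holomorphic there, and $w=\frac12t^2(1+O(t))$ with an absolute implied constant.

By Rouch\'e's theorem, $\zeta=\sqrt w=t(1+O(t))/\sqrt2$ has a holomorphic inverse
$t=\sqrt2\,\zeta(1+O(\zeta))$ in a disc about $0$. The radius and the implied
constant are absolute, and $t>0$ for $\zeta>0$. Hence
$\zeta f=\zeta e^{-\theta t}/(1-e^{-t})$ is holomorphic and bounded in a disc of
absolute radius, uniformly in $r$ and $\theta$. Cauchy's estimates now give absolute
constants $A,\eta>0$ such that, for $0<w<\eta^2$,
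\[
 G(w):=r\bar r\,g(r\bar rw)=-\frac{df}{dw}-r\theta f=\sum_{i\ge-3}G_i\,w^{i/2},
 \qquad |G_i|\le A\eta^{-i}.
\]
Moreover $G_{-2}=0$, because neither $f$ nor $df/dw$ contains a term in $w^{-1}$.

Fix $r$ and $\theta$ for the moment. Differentiate this series $L=K+2$ times and
compare it with Lemma~\ref{lem:g}(b). This identifies the coefficients $G_{2l-3}$
for $0\le l\le K+1$, and gives
\[
 H(w):=\sum_{l=0}^{K+1}G_{2l-3}\,w^{l-3/2}=r\bar r\,g_K(r\bar rw).
\]

\emph{Step 3: proof of \eqref{eq:sup}.} Cauchy's estimate for $(1+z)^{i/2}$ on
$|z|=\frac12$ gives $|\binom{i/2}K|\le2^{K+3+i/2}$ for $i\ge-3$. With
$w_0=\eta^2/8$ it follows that
\[
 K!\sum_{i\ge-3}|G_i|\,\Bigl|\binom{i/2}K\Bigr|\,w_0^{i/2-K}
 \le128A\,K!\,(2/w_0)^K=:M .
\]
The terms of $G-H$ with $i<2K$ form a polynomial in $w$ of degree less than $K$.
So the series for $(G-H)^{(K)}$ contains only nonnegative powers of $w$, and its
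modulus is at most $M$ on $(0,w_0]$.

Now let $w\ge w_0$. By \eqref{eq:g}, $|G^{(K)}|$ is decreasing on $(0,\infty)$, so
$|G^{(K)}(w)|\le|G^{(K)}(w_0)|\le M$. Also $|H^{(K)}(w)|\le M$, because $H^{(K)}$
contains only negative powers of $w$. Thus $|(G-H)^{(K)}|\le2M$ on $(0,\infty)$,
which gives \eqref{eq:sup}.

\emph{Step 4: the relative error.} Let $\rho\ge\frac12$, so that $u\ge1$. Then
$\rho^{-\theta}\le2$ and $\delta/(r\bar r)=1/(r+u)\le1$. By \eqref{eq:Delta-g} and
\eqref{eq:sup},
\[
 |\Delta_K-\widetilde\Delta_K|\le2\,K!\,(C_1/V)^K .
\]
Since $V\ge1$, we have $\lambda\le(1+u)^2$. The case $K=0$ of \eqref{eq:two-sided}
then gives
\[
 T_N\ge\frac{S_0}{1+3\lambda}\ge\frac{u(1+u)}{4(1+u)^2}\ge\frac18 .
\]
Hence $C=\max(12,16C_1)$ suffices.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:uniform} imposes no lower bound on $p-r$, so it covers the central,
moderate and large deviation ranges together. Its bound tends to zero only when
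$V\to\infty$. For bounded $V$, which includes the Poisson limits,
Theorems~\ref{thm:main} and~\ref{thm:sum} still apply with their explicit constants.
For weights other than $1$ and $\theta+j$ we have proved only the enveloping
property of Theorem~\ref{thm:envelop}.
\end{remark}

% =====================================================================
\end{document}
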